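# Causality in a Field Theory of Spiking Neurons: Large Network Limit and Critical Conduction Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In the network model of Gosselin, Lotz and Wambst, the spike times of a neuron diffuse as a function of its spike count, so they can run backwards. We ask whether the network is nevertheless causal at the collective scale. We take finitely many sites, positive delays and a finite interaction window, impose the frequency equation exactly, and add no stabilization potential.

We prove that the microscopic weight coincides with the non-Hermitian field theory proposed for it, suitably ordered and with its phases integrated out. As the number of neurons per site grows, it concentrates on the solutions of a boundary value problem in time. For homogeneous excitatory networks with two stable rates, there are two sharp critical delays, both positive and proportional to the variance $\sigma^2$ of the interspike intervals. Above both, the network keeps the stable rate in which it was prepared. Below both, it adopts the stable rate that will be imposed at the end of the window, however distant. Between them, its state can remain random in the limit. For a square-root gain near the onset of bistability, we compute both delays to first order. They are close to $\sigma^2\omega/4$, where $\omega$ is the firing rate.

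## 1 Introduction

A collective description of neural activity is normally an evolution equation: past activity and past input determine the present. Neural field models [3] assume this from the start. Field theories built on a master equation [4] and mean-field limits of integrate-and-fire neurons [5] inherit it from their microscopic dynamics.

Gosselin, Lotz and Wambst [1] take a different starting point, which also underlies the series [2]. The evolution parameter of a neuron is its spike count $t$. Physical time is the *state* $\theta(t)$ of the neuron, and it is driven by white noise. Two neurons interact whenever their states differ by the conduction delay, whatever their spike counts. The neurons are thus diffusions coupled through their total local times.

Since $\theta(t)$ is not monotone, such a network need not be causal. In [1] the propagator is replaced by its retarded part, because the remaining tail has the short range $\sigma^2\omega/2$. We ask whether recurrent connections can amplify this tail. Can a stimulus in the distant future decide the present state of the network?

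It can, and we find when. The answer has three steps.

First, we define the interacting weight and prove that its translation into a field theory is exact for every network size (Theorem 1).

Second, we let the number of neurons per site tend to infinity, at any coupling strength (Theorem 2). The limiting equation contains both delayed and advanced terms. For almost every final condition it has finitely many solutions, and we compute the probability of each.

Third, for homogeneous excitatory networks with two stable rates, we find two critical delays that separate a causal regime from a regime governed by the future (Theorem 3). We compute them for a square-root gain near the onset of bistability (Theorem 4). They can differ, and between them neither the past nor the future need determine the state.

The treatment in [1, 2] is formal, and we know of no earlier limit theorem for this model. Diffusions driven by their *running* local times are studied in [6] and, in a mean-field limit, in [7]. Those systems are adapted, so our question does not arise for them. Total local times enter the one-dimensional Edwards model through a potential, and it is analysed with the Ray–Knight theorem in [8]. Here they enter the drift, at shifted levels.

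Several of our tools are classical. Without interaction, Theorem 1 rests on the Ray–Knight theorem [9]; see [10] for its relation to loop ensembles and Gaussian fields. Phase integrals for non-symmetric generators appear in [11]. Limits that are mixtures with determinantal weights are known for regular mean-field interactions [12]. Related determinants occur for stochastic boundary value problems [13, 14]. Theorem 3 uses the barriers of Fife and McLeod [15], the fixed point construction of [16], and the counter-propagation idea from the theory of bistable fronts [17]. Its mechanism resembles the distinction between convective and absolute nonlinear instability [18], with physical time in the role of space.

We do not treat the stabilization potential that [1] adds to the field action, since it is absent from the microscopic weight. Throughout, the number of neurons tends to infinity at a fixed, arbitrary window length.

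Section 2 defines the model and Section 3 gives its field description. Section 4 gives the large network limit. Section 5 studies the direction of time, and Section 6 concludes. The proofs are in Appendices 1 to 5.

## 2 Individual dynamics and statistical weight

### 2.1 Spike times and frequencies

There are $M$ sites $Z_a$, each with $N$ neurons. The spike time of a neuron $i$ at site $a$ formally satisfies
$$d\theta_i(t)=\frac{dt}{\omega_a(\theta_i(t))}+\sigma\,dB_i(t).\tag{1}$$
We write $x$ for physical time and set
$$\gamma=2/\sigma^2,\qquad b_a=1/\omega_a .$$
The total local times and their averages are
$$L_i(x)=\int_0^\infty\delta(\theta_i(t)-x)\,dt,\qquad \rho_a=\frac1N\sum_{i\in a}L_i .$$

In [1, Section 2.1], an incoming signal is weighted by the ratio of the presynaptic to the postsynaptic frequency. Without noise in the frequency constraint, this gives
$$\omega_a(x)=F\left(J+\frac{I+\kappa\sum_{a'}K_{aa'}\,(\omega_{a'}\rho_{a'})(x-\tau_{aa'})}{\omega_a(x)}\right).\tag{2}$$
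Here $\kappa>0$, $K_{aa'}\ge0$, and $\tau_{aa'}=|Z_a-Z_{a'}|/c>0$ for connected sites. We have added a constant $I\ge0$, which represents a steady upstream population.

The gain $F$ is a $C^1$ bijection from an interval $(J_c,\infty)$ onto $(0,\infty)$, with $F'>0$ and inverse $f$. The gain of [1] is of this type:
$$\frac1{F(J)}=\int_0^{s_0}\frac{ds}{1+Js^2}=\frac{\arctan(s_0\sqrt J)}{\sqrt J},\qquad s_0>0.\tag{3}$$
We assume that $I>0$ or $J>J_c$. For $p\ge0$, the equation $f(w)=J+(I+\kappa p)/w$ then has a unique solution $w=\Theta(p)$. The function $\Theta$ is $C^1$, with $\Theta'>0$ and $\Theta(0)>0$.

Thus (2) has the form
$$\omega_a(x)=\Theta_a\Big(\big(\omega_{a'}(x-\tau_{aa'}),\rho_{a'}(x-\tau_{aa'})\big)_{a'}\Big).\tag{4}$$
Theorems 1 and 2 hold for any rule (4) with positive delays in which the $\Theta_a$ are $C^1$ on the positive orthant and bounded below by a positive constant.

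### 2.2 Past and future conditions

The rule (4) acts in a window $0\le x<T$. Outside it, the synapses are off and external currents impose constant frequencies:
$$\omega_a=\omega_a^->0\ \text{ for }x<0,\qquad \omega_a=\omega_a^+>0\ \text{ for }x\ge T.$$
In a causal network, the activity before $T$ would not depend on $\omega^+$.

All paths start from $x_0=-\max\tau_{aa'}$. Integrals without limits run over $[x_0,T]$, and $\beta_a=1/\omega_a^+$.

Given a positive continuous $\rho$ on $[x_0,T]$, equation (4) determines $\omega=\omega[\rho]$ step by step. This function is right-continuous, with finitely many jumps at fixed times. Its value at $x$ depends only on $\rho$ before $x$. There is a constant $\bar b$ such that $0<b_a\le\bar b$ for all $\rho$.

### 2.3 Weight of a configuration

Normalized so that $\sigma^2$ is the noise variance, the weight of [1, Section 2.2] is
$$\exp\Big(-\frac1{2\sigma^2}\sum_i\int_0^\infty\big(\dot\theta_i-b_a(\theta_i)\big)^2dt\Big).$$
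We divide it by the same expression for independent reference diffusions, with drift $1/\omega_a^-$ below $x_0$ and $\beta_a$ above $x_0$.

The quotient contains an integral against $d\theta_i$ whose integrand depends on the whole path. When the integrand is a step function of physical time, the integral is defined by linearity. Tanaka's formula gives, for $x_0\le x<y$,
$$\int_0^\infty 1_{[x,y)}(\theta_i)\,d\theta_i=y-x+\gamma^{-1}\big(L_i(y)-L_i(x)\big).$$
This is the basis of the Bouleau–Yor formula [19]. By Appendix 1.1, the $L_i$ are positive continuous semimartingales in $x$. Moreover $b[\rho]$ is adapted to them. As the steps are refined, the quotient therefore converges in probability to
$$D=\prod_a\prod_{i\in a}\exp\Big(\frac12\int(b_a-\beta_a)(dL_i+\gamma\,dx)-\frac\gamma4\int(b_a^2-\beta_a^2)L_i\,dx\Big),\tag{5}$$
with Itô integrals in $x$.

Let $\mu_N$ be the reference law of $(L_i)$ on $[x_0,T]$, multiplied by $D$. Its total mass is $\mathcal Z_N$, and the law of the network is $P_N=\mu_N/\mathcal Z_N$.

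## 3 Field theoretic description

### 3.1 The action

The action of [1, Section 3.2] is built on $-\Psi^\dagger\nabla(\frac{\sigma^2}2\nabla-\omega^{-1})\Psi$. We let its position variable run over the neurons, and normalize it so that the propagator is the inverse of this operator. With no flux at $x_0$ and outgoing flux $\beta_a\Psi_i(T)$ at $T$, it reads
$$S=\sum_a\sum_{i\in a}\left[\int\nabla\bar\Psi_i\Big(\frac{\sigma^2}2\nabla-b_a\Big)\Psi_i\,dx+\beta_a|\Psi_i(T)|^2\right].$$
Here $b=b[\rho]$, with $\rho_a=N^{-1}\sum_{i\in a}|\Psi_i|^2$.

The kinetic term defines a σ-finite measure $\mathbb W$. Under it the $\Psi_i$ are independent planar Brownian motions with $E|d\Psi_i|^2=\gamma\,dx$, started from the measure $d^2\Psi/\pi$. In the drift term we evaluate $\Psi_i$ at the right end of each time step. The remaining factor of $e^{-S}$ is then, up to a constant,
$$\mathcal E=\prod_a\prod_{i\in a}\beta_a\exp\Big(-\beta_a|\Psi_i(T)|^2+\int b_a\,(\Psi_i\,d\bar\Psi_i+\gamma\,dx)\Big).$$
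This weight is complex. We integrate it over the phases first.

### 3.2 Exactness of the translation

**Theorem 1.** *For every $N\ge1$ we have $0<\mathcal Z_N<\infty$. The conditional expectation of $\mathcal E$ given the moduli $(|\Psi_i|)$ is positive. When $\mathbb W$ is weighted by it, the image measure of $(|\Psi_i|^2)$ is exactly $\mu_N$.*

The squared field is thus the local time of the spike-time path, with all interactions included. The ordering matters: evaluating $\Psi_i$ at the left end would multiply the weight by $\exp(-N\gamma\sum_a\int b_a\,dx)$.

## 4 Large network limit

### 4.1 Equation for the frequencies

We call *history* a positive continuous solution on $[x_0,T]$ of
$$\rho_a'=\gamma\Big(\frac{\rho_a}{\omega_a[\rho]}-1\Big),\qquad \rho_a(T)=\omega_a^+ .\tag{6}$$
We use the same word for the associated frequencies. Equivalently, $\rho_a=R\omega_a$, where
$$R\omega(x)=\gamma\int_x^\infty\exp\Big(-\gamma\int_x^y\frac{dz}{\omega(z)}\Big)dy.\tag{7}$$
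This is the mean occupation density of the diffusion (1) with prescribed frequency $\omega$. Histories are therefore also the self-consistent mean-field solutions of (1), independently of the weight (5).

The density depends on future frequencies through (7). The frequencies depend on past densities through (4).

One can solve the differential equation in (6) forward from $\rho(x_0)$. This defines a $C^1$ shooting map $\mathcal S:\rho(x_0)\mapsto\rho(T)$ on the open set where the solution stays positive. It does not depend on $\omega^+$.

### 4.2 Limit law

**Theorem 2.** *Fix $T$ and $\omega^-$, and use the uniform norm on $[x_0,T]$.*

*(i) For every $\omega^+$, the set $\mathcal H$ of histories is nonempty and compact. For each $\delta>0$ there is $c>0$ such that, for large $N$,*
$$P_N\big(\operatorname{dist}(\rho,\mathcal H)>\delta\big)\le e^{-cN}.$$

*(ii) Suppose that $\omega^+$ is a regular value of $\mathcal S$, which holds for almost every $\omega^+$. Then $\mathcal H$ is finite. For $\rho\in\mathcal H$ put*
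$$\lambda(\rho)=\frac{\exp\big(\gamma\sum_a\int dx/\omega_a\big)}{\big|\det \mathcal S'(\rho(x_0))\big|}.\tag{8}$$
*Then $\mathcal Z_N\to\sum_{\mathcal H}\lambda$, and the law of $\rho$ under $P_N$ converges weakly to $\sum_{\mathcal H}\lambda(\rho)\delta_\rho\big/\sum_{\mathcal H}\lambda$.*

In case (ii), every history has positive limiting probability.

## 5 Static equilibria and the direction of time

### 5.1 Assumptions

We return to the excitatory rule (2) and assume that the network is *homogeneous*. This means that every site receives total weight $\pi_l$ at delay $\tau d_l$, for a finite list of positive numbers with
$$\sum_l\pi_l=\sum_l\pi_ld_l=1.$$
Rings and tori with distance-dependent connections are examples. The mean delay $\tau$ is proportional to $1/c$.

For frequencies that are equal at all sites, the equation in the window is $\omega=\Phi_\tau\omega$, where
$$\Phi_\tau\omega(x)=\Theta\Big(\sum_l\pi_l\,(\omega\,R\omega)(x-\tau d_l)\Big).\tag{9}$$
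We do not assume that histories are equal at all sites.

On constants, $\Phi_\tau$ acts by $q(w)=\Theta(w^2)$. Put
$$\Delta(w)=f(w)-J-I/w-\kappa w .$$
The static equilibria are the zeros of $\Delta$, and $w-q(w)$ has the sign of $\Delta(w)$. At an equilibrium, $q'=2\kappa/(2\kappa+\Delta')$.

### 5.2 One equilibrium

**Proposition 1.** *Suppose that $\Delta<0$ on $(0,w_0)$ and $\Delta>0$ on $(w_0,\infty)$. Given $\tau$, $\omega^\pm$ and $\delta>0$, there is $\ell$, independent of $T$, such that every history satisfies $|\omega_a-w_0|\le\delta$ on $[\ell,T-\ell]$.*

This covers the gain (3) with $I=0$ and $J\ge0$, because $F(J+\kappa w)/w$ then decreases from $\infty$ to $0$. In this case the future has an appreciable effect only near $T$, and no oscillation is sustained inside the window.

### 5.3 Two stable equilibria

We call the network *bistable* if $\Delta$ has exactly three zeros $w_0<w_*<w_1$, all simple. Since $\Delta<0$ near $0$, we then have
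$$q'(w_0)<1,\qquad q'(w_*)>1,\qquad q'(w_1)<1.$$

**Theorem 3.** *A homogeneous bistable network has critical delays $\tau_0,\tau_1\in(0,\infty)$. The ratios $\tau_j/\sigma^2$ depend only on $F,J,I,\kappa$ and $(\pi_l,d_l)$.*

*Let $j\in\{0,1\}$, $\tau>0$, and let $\delta>0$ be small. There is $\ell$ such that the following holds for all $T>2\ell$ and all $\omega^\pm\in[w_0,w_1]^M$.*

*(a) If $\tau<\tau_j$ and $\omega^+\equiv w_j$, every history is within $\delta$ of $w_j$ on $[\ell,T-\ell]$, whatever $\omega^-$ is.*

*(b) If $\tau>\tau_j$ and $\omega^-\equiv w_{1-j}$, every history is within $\delta$ of $w_{1-j}$ on $[\ell,T-\ell]$, whatever $\omega^+$ is.*

*(c) If $\tau_{1-j}<\tau<\tau_j$ and all $\omega_a^\pm$ are within $\delta$ of $w_{1-j}$, one history stays within $\delta$ of $w_{1-j}$, and another is within $\delta$ of $w_j$ on $[\ell,T-\ell]$.*

Together with Theorem 2, this answers our question. Prepare a large network in the low state, and force it into the high state from time $T$ on. If $\tau>\tau_1$, it switches within a bounded time of $T$. If $\tau<\tau_1$, it switches within a bounded time of $0$, however late the stimulus comes.

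When $\tau<\min(\tau_0,\tau_1)$, the same network would have stayed low had the low state been imposed at $T$. Its early activity then reveals which of the two stimuli will be applied, with an error probability exponentially small in $N$.

In case (c), both histories have positive limiting probability for almost every such $\omega^+$. The law of large numbers then fails.

### 5.4 Application: square-root gain

Take $F(J)=\sqrt{J/\alpha}$. For $\alpha=\pi^2$ this is the quadratic integrate-and-fire neuron with threshold $+\infty$ and reset $-\infty$. For $\alpha=\pi^2/4$ it is the large-current form of (3).

Any three rates $0<w_0<w_*<w_1$ are obtained with a subthreshold current and a positive upstream input:
$$\kappa=\alpha(w_0+w_*+w_1),\qquad J=-\alpha(w_0w_*+w_0w_1+w_*w_1),\qquad I=\alpha w_0w_*w_1 .$$
Put
$$\bar w=\frac{w_0+w_1}2,\qquad \epsilon=\frac{w_1-w_0}{2\bar w},\qquad \langle d^2\rangle=\sum_l\pi_ld_l^2,\qquad \Gamma=\sqrt{\frac{7+2\langle d^2\rangle}3}.$$

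**Theorem 4.** *For this gain and fixed $(\pi_l,d_l)$, as $\epsilon\to0$, uniformly in $w_*\in(w_0,w_1)$,*
$$\tau_j=\frac{\sigma^2}4\left(\bar w+\frac{1+(-1)^j\,\Gamma}2\,(w_*-\bar w)+O(\epsilon^2\bar w)\right).\tag{10}$$

In particular $\tau_1-\tau_0=\frac{\sigma^2}4\big(\Gamma(\bar w-w_*)+O(\epsilon^2\bar w)\big)$, so case (c) occurs for both values of $j$.

The leading term has a simple meaning. In the transmitted product $\omega\rho$, the factor $\rho$ looks ahead by $\sigma^2\omega/2$ on average, while $\omega$ does not. Each synapse therefore advances a signal by $\sigma^2\omega/4$ and delays it by $\tau$. At 10 Hz, with interspike intervals of coefficient of variation $\sigma\omega=1/2$, the advance is about 6 ms.

## 6 Conclusion

In the setting above, the field translation of [1] is exact. Its large network limit, however, is a boundary value problem in time. The short range of the advanced part of the propagator does not by itself justify dropping it. That range must be compared with the conduction delay, and in a homogeneous bistable network the comparison has sharp thresholds. Below them, the white-noise description of spike times produces anticipation over arbitrarily long times, which marks a limit of its physical validity.

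We have not determined the behaviour at $\tau=\tau_j$, for windows that grow with $N$, or in the presence of the stabilization potential.

## Appendix 1. Proof of Theorem 1

### 1.1 Law of the local times

We use the Ray–Knight theorem in the following form [9]. Let $L$ be the total occupation density of a Brownian motion with variance $\sigma^2$ and drift $\beta>0$, started at $x_0$. Then $(L(x))_{x\ge x_0}$ has the law of $|\Psi|^2$, where $\Psi$ is the stationary solution of
$$d\Psi=-\tfrac12\gamma\beta\Psi\,dx+d\zeta,$$
and $\zeta$ is a planar Brownian motion with $E|d\zeta|^2=\gamma\,dx$. Changing the positive drift below $x_0$ only changes the excursions below $x_0$. The statement therefore applies to our reference diffusions.

Under $\mathbb W$, with $L=|\Psi|^2$, Itô's formula gives
$$\operatorname{Re}(\Psi\,d\bar\Psi)=\tfrac12(dL-\gamma\,dx).\tag{11}$$
Define
$$\mathcal D(b,L)=\beta\exp\Big(-\beta L(T)+\frac12\int b\,(dL+\gamma\,dx)-\frac\gamma4\int b^2L\,dx\Big).$$
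By Girsanov's theorem, the density of the stationary process with respect to $\mathbb W$ is
$$\beta e^{-\beta L(x_0)}\exp\Big(-\beta\int\operatorname{Re}(\Psi\,d\bar\Psi)-\frac{\gamma\beta^2}4\int L\,dx\Big)=\mathcal D(\beta,L).$$
Multiplying by (5), we see that $\mu_N$ is the image of
$$\prod_a\prod_{i\in a}\mathcal D(b_a,L_i)\cdot\mathbb W.\tag{12}$$

### 1.2 Integration over the phases

Write $\Psi_i=\sqrt{L_i}\,e^{\mathrm i\varphi_i}$. By the skew-product decomposition of planar Brownian motion, given all the moduli, the processes $\varphi_i-\varphi_i(x_0)$ are independent Gaussian martingales with variance rates $\gamma/(2L_i)$.

Now $\operatorname{Im}(\Psi_i\,d\bar\Psi_i)=-L_i\,d\varphi_i$, and $b$ depends only on the moduli. The imaginary part of the exponent of $\mathcal E$ is therefore conditionally centred Gaussian, with variance $\frac\gamma2\sum_i\int b_a^2L_i\,dx$. Averaging over it gives the factor $\exp(-\frac\gamma4\sum_i\int b_a^2L_i\,dx)$. By (11), the real part supplies the other factors of (12).

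### 1.3 Finiteness

Let $Y$ be the stochastic exponential of $\sum_i\int b_a\operatorname{Re}(\Psi_i\,d\bar\Psi_i)$. Consider the independent martingales
$$X_i(x)=\frac{\beta_a}{s}\,e^{-\beta_aL_i(x)/s},\qquad s=1+\gamma\beta_a(T-x).$$
The density in (12) equals $e^{\gamma\sum_i\int b_a\,dx}\,Y(T)\prod_iX_i(T)$.

Since $b_a>0$, each covariation $\langle Y,X_i\rangle$ is nonincreasing. Hence $Y\prod_iX_i$ is a positive supermartingale. Each $X_i(x_0)$ has integral $1$ against $d^2\Psi/\pi$. It follows that $0<\mathcal Z_N\le e^{NM\gamma\bar b(T-x_0)}$. ∎

## Appendix 2. Proof of Theorem 2

### 2.1 An exact shooting formula

Put $r_a=\sqrt{\rho_a}$, $r_a^+=\sqrt{\omega_a^+}$, and
$$v=\frac\gamma{2N},\qquad n=N-\frac12,\qquad g=nv\in[\gamma/4,\gamma/2).$$
Let $\xi$ be an $M$-dimensional Brownian motion with variance rate $v$ per coordinate and $\xi(x_0)=0$. For $u\in(0,\infty)^M$, solve
$$r_a(x)=u_a+\int_{x_0}^x\Big(\frac\gamma2\,b_a[r^2]\,r_a-\frac g{r_a}\Big)dy+\xi_a(x),\tag{13}$$
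and kill the solution if a coordinate reaches $0$. It exists and is unique for each noise path, by the method of steps. It cannot explode, because $b\le\bar b$.

Write $E_u$ for the expectation restricted to survival up to $T$, and set
$$\Lambda=\sum_a\int\Big(\frac\gamma2b_a+\frac g{r_a^2}\Big)dx,\qquad p_N(z)=\prod_a\frac{2(N\beta_a)^N}{(N-1)!}\,z_a^{2N-1}e^{-N\beta_az_a^2}.$$

**Lemma 1.** *For every measurable $G\ge0$,*
$$\int G(\rho)\,d\mu_N=\int_{(0,\infty)^M}E_u\big[G(r^2)\,e^{\Lambda}\,p_N(r(T))\big]\,du.\tag{14}$$

*Proof.* Under $\mathbb W$, each $r_a$ is a scaled Bessel process of dimension $2N$. It has variance rate $v$, drift $g/r_a$, and initial measure $2N^Nu^{2n}du/(N-1)!$. Also $d\rho_a=2r_a\,dr_a+v\,dx$.

We compare both sides of (14) with Brownian motion of variance rate $v$, started from Lebesgue measure and killed when a coordinate vanishes. Girsanov's theorem applies after stopping on exit from $[1/k,k]^M$ and letting $k\to\infty$. We omit site indices.

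By (12), the density of the left side is the product over sites of
$$\frac{2(N\beta)^Nu^{2n}}{(N-1)!}\exp\Big(-N\beta r(T)^2+N\!\int\! br\,dr+n\!\int\!\frac{dr}r+\int\Big[\Big(\frac{N\gamma}2+\frac\gamma4\Big)b-\frac{N\gamma}4b^2r^2-\frac{ng}{2r^2}\Big]dx\Big).$$
The density of the killed process (13) is the product of
$$\exp\Big(N\!\int\! br\,dr-n\!\int\!\frac{dr}r+\int\Big[\frac{n\gamma}2b-\frac{N\gamma}4b^2r^2-\frac{ng}{2r^2}\Big]dx\Big).$$
Itô's formula gives $2n\int dr/r=2n\log(r(T)/u)+g\int r^{-2}dx$. The quotient of the two densities is therefore $e^\Lambda p_N(r(T))$. ∎

The exponent $\Lambda$ contains no factor $N$. The function $p_N$ is a probability density that concentrates at $r^+$:
$$p_N(z)=\prod_a\frac{c_N}{z_a}e^{-NH(\beta_az_a^2)},\qquad H(s)=s-1-\log s,\qquad c_N\sim\sqrt{2N/\pi}.\tag{15}$$

### 2.2 Deterministic properties

*Smoothness.* The integral in (13) is a $C^1$ function of the positive continuous path $r$. Its derivative is a Volterra operator. By the implicit function theorem, survival is an open condition on $(u,g,\xi)$, and the solution is $C^1$ in these data. For $g=\gamma/2$ and $\xi=0$, equation (13) is the differential equation in (6).

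*Existence.* Consider the continuous $\rho$ with $1/\bar b\le\rho_a\le\omega_a^++\gamma(T-x_0)$. The continuous map $\rho\mapsto(R\omega_a[\rho])_a$ sends this closed convex set into a uniformly Lipschitz subset of itself. Schauder's theorem gives a history.

*Compactness.* Take a sequence of surviving solutions with $g\to\gamma/2$, $\|\xi\|\to0$ and $r(T)\to r^+$. We claim that along a subsequence, $r^2$ converges uniformly to a history.

Choose $0<k<\min_ar_a^+$ with $8k^2\bar b<1$, and put $z=r-\xi$. Eventually $\|\xi\|<k/2$ and $z_a(T)>k$. Whenever $z_a\le k$ we have $r_a<2k$, and hence $z_a'<0$. So $z_a>k$ throughout, and $r_a>k/2$. It follows that $|z_a'|\le C(1+z_a)$. Gronwall's lemma, applied backward from $T$, and the Arzelà–Ascoli theorem prove the claim. In particular $\mathcal H$ is compact.

### 2.3 Localization

Fix $\delta>0$ and let $A_\delta=\{\|\xi\|\le\delta,\ |r(T)-r^+|\le\delta\}$. We show that, for large $N$,
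$$\int E_u\big[e^\Lambda p_N(r(T));A_\delta^c\big]\,du\le e^{-cN}.\tag{16}$$

Let $\Lambda(x)$ be the integral defining $\Lambda$, stopped at $x$. By Itô's formula, the drift of $e^{2\Lambda(x)}\prod_ar_a(x)^3$ is this process multiplied by
$$\sum_a\Big(\frac{5\gamma}2b_a+\frac{3v-g}{r_a^2}\Big).$$
For $N\ge4$ we have $3v\le g$. Stopping and Fatou's lemma give
$$E_u\Big[e^{2\Lambda}\prod_ar_a(T)^3\Big]\le C\prod_au_a^3.\tag{17}$$

From (15),
$$p_N(z)\prod_az_a^{-3/2}\le CN^{M/2}\exp\Big(-\sum_az_a-(N-2)\sum_aH(\beta_az_a^2)\Big).$$
The drift in (13) is at least $-\gamma/2$ while $r_a\ge1$, so $r_a(T)\ge u_a-C-\|\xi\|$. On $A_\delta^c$, either $\|\xi\|>\delta$, or $\sum_aH(\beta_ar_a(T)^2)$ is bounded below by a positive constant. The Gaussian tail bound for $\|\xi\|$ then yields, for large $N$,
$$E_u\Big[p_N(r(T))^2\prod_ar_a(T)^{-3};A_\delta^c\Big]\le e^{-c'N}e^{-2\sum_au_a}.\tag{18}$$
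The Cauchy–Schwarz inequality, (17) and (18) give (16) after integration in $u$.

For a lower bound, take a history and let $u^*$ be the initial value of its square root. If $|u-u^*|\le N^{-1/2}$ and $\|\xi\|\le N^{-1/2}$, smoothness gives survival and $|r(T)-r^+|\le CN^{-1/2}$ for large $N$. Then $p_N(r(T))\ge cN^{M/2}$. The condition on $\xi$ has a positive probability independent of $N$, and $\Lambda\ge0$. Thus $\liminf\mathcal Z_N>0$.

This bound, (16) and the compactness property prove (i).

### 2.4 Weights of the histories

Almost every $\omega^+$ is regular, by Sard's theorem. For a regular value the histories are isolated, so $\mathcal H$ is finite.

Choose small disjoint balls around the corresponding points $u^*$. Take $\delta$ small and $N$ large. By compactness, $A_\delta$ forces $u$ into one of these balls. By the inverse function theorem, for $\|\xi\|\le\delta$, the map $u\mapsto r(T)$ is a diffeomorphism on each ball, and its image contains $\{|z-r^+|\le\delta\}$.

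Let $G$ be bounded and continuous. In (14), change variables from $u$ to $z=r(T)$ for each noise path. As $N\to\infty$, $\xi\to0$ in probability and $p_N(z)dz\to\delta_{r^+}$. With (16), we obtain
$$\int G\,d\mu_N\longrightarrow\sum_{\rho\in\mathcal H}\frac{G(\rho)\,e^\Lambda}{|\det\partial_ur(T)|}.$$
Along a history, $\gamma/(2r_a^2)=\gamma b_a/2-r_a'/r_a$. Therefore
$$e^\Lambda=e^{\gamma\sum_a\int b_a\,dx}\prod_a\frac{u_a}{r_a^+},\qquad \det\partial_ur(T)=\det\mathcal S'\cdot\prod_a\frac{u_a}{r_a^+}.$$
The resulting weight is (8). ∎

## Appendix 3. Comparison and fronts

### 3.1 Order properties and proof of Proposition 1

The operators $R$ and $\Phi_\tau$ preserve order and commute with translations. The value $R\omega(x)$ is the average of $\omega(y)$, $y>x$, against the probability density
$$\frac\gamma{\omega(y)}\exp\Big(-\gamma\int_x^y\frac{dz}{\omega(z)}\Big).\tag{19}$$
This density gives mass at most $e^{-\gamma\ell/\sup\omega}$ to $y>x+\ell$.

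Homogeneity gives a comparison rule. If a history satisfies $\omega_a\ge\chi$ on $\mathbb R$ for all $a$, then $\omega_a\ge\Phi_\tau\chi$ in the window. The same holds for upper bounds.

Suppose that all $\omega_a^\pm$ lie in $[w',w'']$, with $q(w)>w$ below $w'$ and $q(w)<w$ above $w''$. The supremum $s$ of a history is finite and satisfies $s\le\max(w'',q(s))$, so $s\le w''$. The infimum is treated likewise. Every history thus takes its values in $[w',w'']$.

For Proposition 1, choose such an interval. Suppose that all $\omega_a\le w$ on $[\ell,T-\ell]$, and let $\eta>0$. By (19), all $\omega_a\le q(w+\eta)$ on $[\ell',T-\ell']$, with $\ell'$ independent of $T$. The analogous statement holds for lower bounds. The iterates of $w'$ and $w''$ under $q$ converge to $w_0$, so finitely many such steps prove the proposition. ∎

From now on the network is bistable, and all histories considered lie in $[w_0,w_1]$.

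### 3.2 Linearization

For functions with values in $[w_0/2,2w_1]$, the derivative of $R$ in the direction $h$ is
$$\int_x^\infty\frac{\gamma R\omega(y)}{\omega(y)^2}\exp\Big(-\gamma\int_x^y\frac{dz}{\omega(z)}\Big)h(y)\,dy .$$
Integrating the derivative of (9) along a segment gives
$$\Phi_\tau\omega(x)-\Phi_\tau\tilde\omega(x)=\int_{\mathbb R}(\omega-\tilde\omega)(x+y)\,Q_x(dy),\tag{20}$$
where $Q_x$ is a positive measure.

Let $\nu_w$ be the law of $e-\tau d$. Here $d=d_l$ with probability $\pi_l$. Independently, $e$ is $0$ with probability $1/2$, and otherwise exponential with mean $w/\gamma$. When $\omega=\tilde\omega=w$, we have $Q_x=q'(w)\nu_w$. The formula for the derivative and (19) give two further properties.

**(Q1)** There is a constant $C$ such that $Q_x\le C\nu_{2w_1}$.

**(Q2)** Given $w\in[w_0,w_1]$ and $A,\eta>0$, there are $\delta,\ell>0$ with the following property. If $\omega$ and $\tilde\omega$ are within $\delta$ of $w$ on $[x-\ell,x+\ell]$, then on $[-A,A]$ the measure $Q_x$ lies between $(1-\eta)q'(w)\nu_w$ and $(1+\eta)q'(w)\nu_w$.

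### 3.3 Existence of fronts

A *profile of type $j$* is a monotone right-continuous function that tends to $w_{1-j}$ at $-\infty$, tends to $w_j$ at $+\infty$, and never equals $w_j$.

**Lemma 2.** *For each $j$ there are $\tau_j>0$ and a profile $\phi$ of type $j$ such that $\Phi_{\tau_j}\phi=\phi$ on $\mathbb R$.*

*Proof.* We take $j=1$. Fix $w_0<m<w_*<m'<w_1$. Let $\mathcal C_n$ be the set of nondecreasing right-continuous functions equal to $w_0$ below $-n$ and to $w_1$ on $[n,\infty)$. For $\omega\in\mathcal C_n$, the function $R\omega$ is nondecreasing, is at least $\omega$, and has Lipschitz constant at most $\gamma w_1/w_0$.

In Steps 1 and 2, suppose that $\omega\in\mathcal C_n$ solves $\omega=\Phi_\tau\omega$ on $[-n,n)$.

*Step 1: long delays.* Since $q(m)<m$, we can choose $\tau_+$ such that
$$q(m)+w_1e^{-\gamma\tau_+d_{\min}/w_1}<m .$$
Let $\tau=\tau_+$ and $n>\tau_+d_{\min}$. If $R\omega(0)>m$, then $R\omega(x_1)=m$ for some $x_1<0$. The equation gives $\omega\le q(m)$ up to $x_1+\tau_+d_{\min}$. By (19), $R\omega(x_1)<m$, a contradiction. Hence $R\omega(0)\le m$.

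*Step 2: short delays.* We have $f(w)<J+I/w+\kappa m'$ at $w=m'$, and therefore for all $w\le m'$. This means that $\Theta(m'w)>w$ for $w\le m'$. The sequence $z_0=w_0$, $z_{k+1}=\Theta(m'z_k)$ thus exceeds $m'$ at some index $k_0$. It never exceeds $w_1$.

If $R\omega(0)<m$, then $R\omega(x_1)=m'$ for some $x_1>0$. By induction, $\omega\ge z_k$ on $[x_1+k\tau d_{\max},\infty)$. The Lipschitz bound gives
$$z_{k_0}-m'\le k_0\,\tau\,d_{\max}\,\gamma w_1/w_0 .$$
Choose $\tau_-\in(0,\tau_+)$ so small that this fails. For $\tau=\tau_-$ we then have $R\omega(0)\ge m$.

*Step 3: a fixed point.* The set $\mathcal C_n$ is compact and convex in $L^1(-n,n)$. Define a map of $\mathcal C_n\times[\tau_-,\tau_+]$ into itself as follows. Replace $\omega$ by $\Phi_\tau\omega$ on $[-n,n)$. Replace $\tau$ by the point of $[\tau_-,\tau_+]$ nearest to $\tau+R\omega(0)-m$. This map is continuous, so Schauder's theorem gives a fixed point $(\omega_n,\tau^{(n)})$. By Steps 1 and 2, $R\omega_n(0)=m$.

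By Helly's theorem, along a subsequence $\tau^{(n)}\to\tau_1$, and $\omega_n\to\phi$ outside a countable set, with $\phi$ nondecreasing and right-continuous. By dominated convergence and right-continuity, $\phi=\Phi_{\tau_1}\phi$ on $\mathbb R$ and $R\phi(0)=m$.

The limits of $\phi$ are fixed points of $q$. So $\phi(-\infty)=w_0$, and $\phi(+\infty)$ is $w_*$ or $w_1$. This upper limit is never attained. If it were attained at $x$, the equation would force it to be attained at $x-\tau_1d_1$, and by iteration $\phi$ would be constant.

*Step 4: the upper limit is $w_1$.* Suppose that it is $w_*$. Choose $y_n\in(0,n)$ with $R\omega_n(y_n)=m'$. Then $y_n\to\infty$. A subsequence of $\omega_n(y_n+\cdot)$ converges to a nondecreasing $\psi\ge w_*$ with $R\psi(0)=m'$, which solves the equation on $(-\infty,0)$. Its limit at $-\infty$ is a fixed point of $q$ in $[w_*,m']$, hence equals $w_*$. Since $R\psi>w_*$ everywhere, the equation gives $\psi>w_*$.

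Because $q'(w_*)>1$, we can choose $A$ large and $\eta$ small so that
$$(1-\eta)\,q'(w_*)\,\nu_{w_*}([-A,A])\ge1 .$$
Let $\nu$ be $\nu_{w_*}$ conditioned on $[-A,A]$. Put $h_1=w_*-\phi>0$ and $h_2=\psi-w_*>0$. By (20) and (Q2), there is $X$ such that
$$h_1(x)\ge\int h_1(x+y)\,\nu(dy)\quad(x\ge X),\qquad h_2(x)\ge\int h_2(x+y)\,\nu(dy)\quad(x\le-X).$$

The random walk with bounded nondegenerate steps $\nu$ is almost surely unbounded below, or almost surely unbounded above. In the first case, start it at any $x\ge X$ and stop it when it passes below $X$. Optional stopping and monotonicity give $h_1(x)\ge h_1(X)>0$, which contradicts $h_1(+\infty)=0$. In the second case the same argument contradicts $h_2(-\infty)=0$.

For $j=0$, exchange the roles of $w_0$ and $w_1$ as states and reverse the order. Take $w_0<m'<w_*<m<w_1$. Step 1 uses $q(m)-w_1e^{-\gamma\tau_+d_{\min}/w_1}>m$. Step 2 uses $\Theta(m'w)<w$ for $w\ge m'$. Step 3 uses the update $\tau+m-R\omega(0)$. The linearization (20) is unaffected by the reversal. ∎

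## Appendix 4. Proof of Theorem 3

We treat $j=1$. For $j=0$, reverse all inequalities between frequencies, keep those between delays, and exchange $\phi-\delta$ with $\phi+\delta$.

### 4.1 Strict barriers

**Lemma 3.** *Let $\phi$ be a profile of type 1.*

*(i) If $\Phi_{\tau'}\phi\ge\phi$ and $\tau<\tau'$, then $\inf_{\mathbb R}\big(\Phi_\tau(\phi-\delta)-(\phi-\delta)\big)>0$ for all small $\delta>0$.*

*(ii) If $\Phi_{\tau'}\phi\le\phi$ and $\tau>\tau'$, then $\sup_{\mathbb R}\big(\Phi_\tau(\phi+\delta)-(\phi+\delta)\big)<0$ for all small $\delta>0$.*

*Proof.* By (20), $\Phi_\tau(\phi-\delta)(x)=\Phi_\tau\phi(x)-\delta\,Q_x(\mathbb R)$. In case (i), monotonicity gives $\Phi_\tau\phi\ge\Phi_{\tau'}\phi\ge\phi$.

Since $q'(w_0)<1$ and $q'(w_1)<1$, properties (Q1) and (Q2) give $X,c>0$ such that $Q_x(\mathbb R)\le1-c$ for $|x|\ge X$ and all small $\delta$. The margin there is at least $c\delta$.

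Since $\phi$ never attains its upper limit, $R\phi>\phi$. Hence $R\phi$ is continuous and strictly increasing. It follows that $\Phi_\tau\phi-\Phi_{\tau'}\phi\ge c'>0$ on $[-X,X]$. The margin there is at least $c'-C\delta$. This proves (i), and (ii) follows in the same way. ∎

### 4.2 Sliding

**Lemma 4.** *Let $\phi$ be a profile of type 1. If $\Phi_{\tau'}\phi\ge\phi$, assertion (a) of Theorem 3 holds with $\tau'$ in place of $\tau_1$. If $\Phi_{\tau'}\phi\le\phi$, assertion (b) holds with $\tau'$ in place of $\tau_1$.*

*Proof.* For (a), take $\tau<\tau''<\tau'$ and put $h=(\tau''-\tau)d_{\min}$. Let $\chi=\phi-\delta$, translated so that $\chi(0)\le w_0$. By monotonicity and Lemma 3,
$$\Phi_\tau\chi(x)\ge\Phi_{\tau''}\chi(x+h)\ge\chi(x+h).$$

Let $\omega$ be a history with $\omega^+\equiv w_1$. Consider the inequalities $\omega_a(x)\ge\chi(x-kh)$ for integers $k\ge0$. They always hold outside the window, and they hold everywhere when $kh\ge T$. By the comparison rule, they pass from $k+1$ to $k$. Hence $\omega_a\ge\chi$. This gives $\omega_a\ge w_1-2\delta$ beyond a time $\ell$ that does not depend on $T$.

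For (b), take $\tau'<\tau''<\tau$ and put $h=(\tau-\tau'')d_{\min}$. Let $\chi=\phi+\delta$, translated so that $\chi(0)\ge w_1$. Now $\Phi_\tau\chi(x)\le\chi(x-h)$. If $\omega^-\equiv w_0$, the same descending induction applies to $\omega_a(x)\le\chi(x-T+kh)$. It gives $\omega_a\le w_0+2\delta$ up to $T-\ell$. ∎

Lemmas 2 and 4 prove (a) and (b). For $\omega^-\equiv w_0$, $\omega^+\equiv w_1$ and large $T$, histories exist and the two conclusions exclude each other. So $\tau_1$ is unique. Moreover, for any profile of type 1,
$$\Phi_\tau\phi\ge\phi\ \Rightarrow\ \tau\le\tau_1,\qquad\qquad \Phi_\tau\phi\le\phi\ \Rightarrow\ \tau\ge\tau_1.\tag{21}$$
The change of variable $x\mapsto\gamma x$ removes $\gamma$ from (9). By uniqueness, $\tau_1$ is proportional to $\sigma^2$.

### 4.3 Coexistence

Let $\tau_0<\tau<\tau_1$, and suppose that all $\omega_a^\pm$ lie in $[w_0,w_0+\delta]$, with $w_0+\delta<w_*$. We iterate the network equation in the window, keeping $\omega^\pm$ fixed outside it.

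Starting from $w_0$, the iterates increase and stay below $w_0+\delta$. Their limit is the first history.

For the second, let $\phi$ and $\psi$ be the fronts of types 1 and 0. Take $\delta'<\delta/2$ small. By Lemma 3 and its reversed form, there is $\eta>0$ such that $\Phi_\tau$ raises both $\phi-\delta'$ and $\psi-\delta'$ by at least $\eta$. Translate the fronts so that $\phi(0),\psi(0)\le w_0+\delta'$, and put
$$\chi(x)=\min\big(\phi(x),\psi(x-T)\big)-\delta'.$$
Then $\chi\le w_0$ outside the window.

As $T\to\infty$, $\chi-(\phi-\delta')\to0$ uniformly on $x\le2T/3$. By (Q1), uniformly on $x\le T/2$,
$$\Phi_\tau\chi\ge\phi-\delta'+\eta-o(1).$$
Hence $\Phi_\tau\chi\ge\chi$ there for large $T$. The same argument with $\psi$ covers $x\ge T/2$.

The iterates starting from $\chi$ therefore increase, and they are bounded by $w_1$. Their limit is a history above $\chi$. Enlarging $\ell$ if necessary gives (c). ∎

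## Appendix 5. Proof of Theorem 4

Measure frequencies in units of $\bar w$ and times in units of $\sigma^2\bar w/2$. Then $\gamma=1$, and
$$w_0=1-\epsilon,\qquad w_1=1+\epsilon,\qquad w_*=1+s\epsilon,\qquad |s|<1.$$
With $P(w)=(w-w_0)(w-w_*)(w-w_1)$, we have $\Theta^{-1}(w)=w^2+P(w)/(3+s\epsilon)$. Thus $\Phi_\tau\phi-\phi$ has the sign of
$$\mathcal R(x)=\sum_l\pi_l\,(\phi\,R\phi)(x-\tau d_l)-\phi(x)^2-\frac{P(\phi(x))}{3+s\epsilon}.$$

For a fixed $k\ne0$, set
$$U=\tanh(k\epsilon x),\qquad V=1-U^2,\qquad \rho=1+\epsilon U,\qquad \phi=\frac\rho{1+\rho'}.$$
Then $R\phi=\rho$, because $\rho$ is the unique bounded solution of $\rho'=\rho/\phi-1$. We have
$$\rho'=k\epsilon^2V,\qquad \rho''=-2k^2\epsilon^3UV,\qquad \phi'=k\epsilon^2V\,(1+O(\epsilon)).$$
For small $\epsilon$, $\phi$ is therefore a profile of type 1 if $k>0$, and of type 0 if $k<0$.

The $n$-th derivative of $\rho$ is $O(\epsilon^{n+1}V)$. Bounded shifts of $x$ change $V$ by a bounded factor. The following identities thus hold up to $O(\epsilon^4V)$, uniformly in $x$ and $s$:
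$$\begin{aligned}
\phi\rho-\phi^2&=k\epsilon^2V(1+2\epsilon U),\\
(\phi\rho)'&=2k\epsilon^2V(1+\epsilon U)+2k^2\epsilon^3UV,\\
(\phi\rho)''&=-4k^2\epsilon^3UV,\\
P(\phi)/(3+s\epsilon)&=-\tfrac13\epsilon^3V(U-s).
\end{aligned}$$
Also $(\phi\rho)'''=O(\epsilon^4V)$. For $\tau=\frac12(1+\epsilon t)$ with $t$ bounded, Taylor's formula gives
$$\mathcal R=\epsilon^3V\left[\Big(k+\frac13-\Big(1+\frac{\langle d^2\rangle}2\Big)k^2\Big)U-kt-\frac s3+O(\epsilon)\right].$$

The coefficient of $U$ vanishes when $1/k=\frac32(-1\pm\Gamma)$. Since $\Gamma>1$, the upper sign gives type 1 and the lower sign gives type 0. For these values,
$$\mathcal R=k\epsilon^3V\,\big[t_j-t+O(\epsilon)\big],\qquad t_j=-\frac s{3k}=\frac s2\big(1+(-1)^j\Gamma\big).$$

For a large enough constant $C$, the residual has one sign on all of $\mathbb R$ at $t=t_j-C\epsilon$, and the opposite sign at $t=t_j+C\epsilon$. By (21) and its reversed form,
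$$\tau_j=\tfrac12\big(1+\epsilon t_j+O(\epsilon^2)\big).$$
Restoring the units gives (10). ∎

## References

[1] P. Gosselin, A. Lotz, M. Wambst, *Statistical field theory and networks of spiking neurons*, arXiv preprint (2020), version of May 2022.

[2] P. Gosselin, A. Lotz, *Statistical field theory and neural structures dynamics*, parts I, IV and V, arXiv:2311.18378, 2311.18417, 2510.24896.

[3] S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977).

[4] M. A. Buice, J. D. Cowan, Field-theoretic approach to fluctuation effects in neural networks, *Phys. Rev. E* 75 (2007).

[5] F. Delarue, J. Inglis, S. Rubenthaler, E. Tanré, *Particle systems with a singular mean-field self-excitation. Application to neuronal networks*, arXiv:1406.1151.

[6] J. R. Norris, L. C. G. Rogers, D. Williams, Self-avoiding random walk: a Brownian motion model with local time drift, *Probab. Theory Related Fields* 74 (1987).

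[7] F. Argentieri, G. Žitković, *Interacting Brownian particles with local time driven jumps and memory*, arXiv:2611.20101.

[8] R. van der Hofstad, F. den Hollander, W. König, Central limit theorem for the Edwards model, *Ann. Probab.* 25 (1997).

[9] D. Ray, Sojourn times of diffusion processes, *Illinois J. Math.* 7 (1963); A. N. Borodin, P. Salminen, *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed., Birkhäuser (2002), Chapter V.

[10] T. Lupu, *Poisson ensembles of loops of one-dimensional diffusions*, arXiv:1302.3773.

[11] D. Brydges, R. van der Hofstad, W. König, Joint density for the local times of continuous-time Markov chains, *Ann. Probab.* 35 (2007).

[12] G. Ben Arous, M. Brunaud, Méthode de Laplace: étude variationnelle des fluctuations de diffusions de type « champ moyen », *Stochastics Stochastics Rep.* 31 (1990).

[13] D. Nualart, E. Pardoux, Boundary value problems for stochastic differential equations, *Ann. Probab.* 19 (1991).

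[14] *Stochastic differential equations with coupled boundary conditions: solution paths, conditioned laws and their simulation*, arXiv:2612.48303.

[15] P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, *Arch. Rational Mech. Anal.* 65 (1977).

[16] H. Berestycki, B. Nicolaenko, B. Scheurer, Traveling wave solutions to combustion models and their singular limits, *SIAM J. Math. Anal.* 16 (1985).

[17] J. Fang, X.-Q. Zhao, *Bistable traveling waves for monotone semiflows with applications*, arXiv:1102.4556; H. Yagisita, Existence of traveling wave solutions for a nonlocal bistable equation: an abstract approach, *Publ. RIMS* 45 (2009).

[18] J.-M. Chomaz, Absolute and convective instabilities in nonlinear systems, *Phys. Rev. Lett.* 69 (1992).

[19] N. Bouleau, M. Yor, Sur la variation quadratique des temps locaux de certaines semimartingales, *C. R. Acad. Sci. Paris* 292 (1981).
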